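\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{One Spare Tier Pays for Learning:\\ Bounded Regret in the Sequential Multinomial Logit Bandit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller who keeps launching products has to learn their valuations while she sells. Under the sequential multinomial logit (SMNL) model of Cao and Sun, the worst-case cost of doing so grows as $\sqrt T$ over $T$ customers. We show that one additional tier removes this growth. Our benchmark knows all valuations and uses $W$ tiers, under any constraints that are preserved when products are deleted. Offline, we prove that one spare tier makes up for a relative error of order $1/W$ in every valuation, up to logarithmic factors. Online, with $K$ products launched and withdrawn at arbitrary times, the minimax regret of a seller with $j\le W$ spare tiers is $\tilde\Theta(\min\{\sqrt{KT},KW/j\})$. A second algorithm uses one spare tier to keep the regret bounded, uniformly in $T$ and the valuations, while learning every product that stays available to any accuracy. Finally, when two unconstrained tiers compete with one, the regret is $O(\log^6(2KT))$ for every launch schedule.
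\end{abstract}

\section{Introduction}

A new product must go on sale before anyone knows how much customers like it. \citet{cs19} proposed to soften this risk by presenting products in tiers, such as successive pages or emails, and they introduced the SMNL bandit to study the idea. For $K$ products with valuations $v_i$ and profits $r_i$, their regret bound over $T$ customers is
\[
O\big(K\log^2(KT)\big)+O\big(\sqrt{KT\log(KT)}\big)+M\sum_i v_i(r_{\max}-r_i).
\]
The last term is the price of their \emph{minimum learning criterion}, under which every new product is sampled $M$ times. In their analysis, tiers make these forced samples cheaper. The $\sqrt{KT}$ term is the same as without tiers. This leaves open the question behind the model: how much of the cost of learning can tiers absorb?

We measure this as \citet{bk96} measured the value of a bidder, by setting an uninformed seller with slightly more resources against an informed one. The informed seller knows every valuation, has $W$ tiers, and re-optimizes whenever the catalog changes. The uninformed seller has one more tier. We find that this tier absorbs the whole part of the cost that grows with the horizon.

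This does not follow from a fixed profit advantage. The value of an extra tier can be zero or arbitrarily small, and our bounds are uniform over all instances. Instead, we show that the tier is valuable whenever estimation errors are costly. Both quantities are controlled by the \emph{sorting gap}, the profit lost by not showing the products one at a time in decreasing order of profit. A relative error $\eta$ in the valuations costs about an $\eta$ fraction of this gap, and one well-placed tier recovers about a $1/W$ fraction. An accuracy of about $1/W$ therefore suffices, where a seller without the spare tier needs an accuracy that improves polynomially with $T$.

We make three contributions.
\begin{enumerate}
\item We prove this exchange rate between tiers and information for every $W$, under general constraints that include candidate sets and capacities (Theorem~\ref{t:offline}).
\item We determine the minimax regret with $j\le W$ spare tiers up to logarithmic factors (Theorems~\ref{t:upper} and~\ref{t:lower}). With one spare tier, the bound has no $\sqrt{KT}$ term and no term in $M$, and a second bound does not depend on $T$ at all (Theorem~\ref{t:bounded}). The analysis also covers valuations that change over time, a problem raised by Cao and Sun (Corollary~\ref{c:drift}).
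\item For two unconstrained tiers against one, we show that the \emph{total} cost of all launches is polylogarithmic, even if new products arrive with every customer (Theorem~\ref{t:free}).
\end{enumerate}

\section{Literature review}

One line of related work optimizes assortments with known valuations. \citet{tvr04} solved the one-tier multinomial logit (MNL) problem. With two or more disjoint tiers the problem is NP-hard but admits approximation schemes \citep{lmt20,fs22}. Showing products one at a time in order of profit appears as a benchmark in \citet{gb21}.

A second line learns the valuations. \citet{aagz19} obtained regret $\tilde O(\sqrt{KT})$ for the MNL bandit, which is optimal under a capacity constraint \citep{cw18}. Without constraints the minimax regret is $\Theta(\sqrt T)$ \citep{cwz21}. \citet{cs19} added tiers and launches, and \citet{cs24} treated capacities, no-duplication constraints and contexts. These papers give the learner and the benchmark the same display. \citet{bdl26} study the exploration of new products in a different model, where one purchase reveals a product's quality. We borrow the use of optimism with a monotone optimal profit from \citet{aagz19} and \citet{cs19}, and estimation by pairwise comparisons from \citet{sg24}.

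The closest ideas come from online learning with extra resources. \citet{fo22} trade the number of arms played against regret for adversarial losses. \citet{b23} show that receiving the better of two arms reduces the regret of a stochastic $K$-armed bandit to $O(K^2\log T)$, and that three fully observed probes give $O(K^2)$. They also prove that the better of two samples compensates for a bounded likelihood ratio, which is the nearest precedent for Theorem~\ref{t:offline}. Our problem with $W=j=1$, capacity one and equal profits is a Bernoulli case of their two-arm problem, and there our bound is nearly linear in $K$. In general our seller cannot try two solutions and keep the better one. She adds a single page to a $W$-page solution, and the products on that page take sales from the others.

\section{Problem formulation}

\subsection{Customer's behavior}

Product $i\in\{1,\dots,K\}$ has a known profit $r_i\in[0,1]$ and a valuation $v_i\in[0,1]$. All valuation vectors in this paper lie in $[0,1]^K$. We write $v(Z)=\sum_{i\in Z}v_i$, and $C$ denotes an absolute constant.

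An \emph{offering} $\bS=(S_1,\dots,S_m)$ is a list of disjoint, possibly empty, tiers. Put $V_k=v(S_k)$. A customer who reaches tier $k$ buys $i\in S_k$ with probability $v_i/(1+V_k)$ and leaves. Otherwise she \emph{passes} the tier and goes on. She passes the first $k$ tiers with probability $q_k=\prod_{l\le k}(1+V_l)^{-1}$, where $q_0=1$. The \emph{exposure} $\omega_i(\bS,\bv)$ is $q_k$ for $i\in S_k$ and $0$ for an unoffered product. Thus $i$ sells with probability $\omega_iv_i$.

Let $\theta_k$ be the expected profit from a customer who reaches tier $k$. Then $\theta_{m+1}=0$ and
\begin{equation}\label{e:rec}
\theta_k=\frac{\sum_{i\in S_k}r_iv_i+\theta_{k+1}}{1+V_k},\qquad\text{that is,}\qquad
\theta_k-\theta_{k+1}=\sum_{i\in S_k}v_i(r_i-\theta_k).
\end{equation}
The expected profit of the offering is $R(\bS,\bv)=\theta_1$.

\subsection{Seller's problem and spare tiers}

Let $\cF$ be a nonempty family of $W$-tier offerings that is closed under deleting products. This covers the candidate sets $S_k\subseteq X_k$ of \citet{cs19}, capacities on each tier or on the total, and category limits. The informed seller earns $\OPT(\bv)=\max_{\bS\in\cF}R(\bS,\bv)$.

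A \emph{page} is a set that occurs as a tier of some member of $\cF$. Subsets of pages are pages. A seller with \emph{$j$ spare tiers} may insert up to $j$ pages anywhere in a member of $\cF$, keeping all tiers disjoint. For example, if $\cF$ allows $W$ tiers of at most $c$ products each, she may show $W+j$ such tiers. We assume $0\le j\le W$.

Call $\bS$ \emph{pruned} if $r_i\ge\theta_k$ for all $k$ and all $i\in S_k$.

\begin{lemma}\label{l:basic}
For every offering $\bS$ and all $\bu,\bv$,
\begin{equation}\label{e:pert}
R(\bS,\bu)-R(\bS,\bv)=\sum_k q_k(\bv)\sum_{i\in S_k}(u_i-v_i)\big(r_i-\theta_k(\bu)\big).
\end{equation}
Every offering can be pruned, without loss of profit, by deleting products. The function $\OPT$ is nondecreasing in each valuation.
\end{lemma}

\begin{proof}
Let $d_k=\theta_k(\bu)-\theta_k(\bv)$. By \eqref{e:rec},
$(1+v(S_k))d_k=d_{k+1}+\sum_{i\in S_k}(u_i-v_i)(r_i-\theta_k(\bu))$,
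which unrolls to \eqref{e:pert}. Deleting a product amounts to setting its valuation to zero. So by \eqref{e:pert}, deleting $i\in S_k$ with $r_i<\theta_k$ does not lower the profit, and we can repeat this until the offering is pruned. Finally, if $\bS$ is optimal and pruned for $\bu$, and $\bv\ge\bu$, then \eqref{e:pert} gives $R(\bS,\bv)\ge R(\bS,\bu)$.
\end{proof}

\section{Characteristics of offerings with a spare tier}

\begin{example}
Take $r_1=1$, $r_2=1/3$ and $v_2=1$. The best single tier is $\{1\}$ if $v_1>1/2$ and $\{1,2\}$ if $v_1<1/2$, and near $1/2$ the choice takes long to learn. The offering $(\{1\},\{2\})$ earns $(v_1+1/6)/(1+v_1)$, which is at least the profit of either choice for every $v_1$. Here a spare tier replaces learning. Now suppose instead that tiers have capacity one and only one of $K$ products has a positive valuation. A spare tier then adds nothing to the optimal profit, and the seller still has to find that product.
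\end{example}

Two notions let us treat all instances at once.

\begin{definition}[Sorting gap]
Let $U(P,\bv)$ be the profit from showing the products of $P$ in singleton tiers, in decreasing order of profit:
\[
U(P,\bv)=\int_0^1\Big(1-\prod_{i\in P:\,r_i>x}\frac1{1+v_i}\Big)dx.
\]
If $P$ contains all products of $\bS$, the sorting gap is $\Delta_P(\bS,\bv)=U(P,\bv)-R(\bS,\bv)$.
\end{definition}

\begin{definition}[Move]
A move inserts one new tier $Z$ at any position of $\bS$. The set $Z$ is either a page of unoffered products, or a subset of one tier, from which it is then removed. We write $G(\bS,\bv)\ge0$ for the largest increase in profit that a move achieves.
\end{definition}

We first show that a small relative change in the valuations causes a small \emph{relative} change in the gap.

\begin{proposition}\label{p:stable}
Let $\bS$ have $m$ tiers, all contained in $P$. Suppose $e^{-\eta}v_i\le u_i\le e^\eta v_i$ for all $i$, where $0<\eta<1$. Then for every $\lambda\ge3$,
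\begin{align}
0\le\Delta_P(\bS,\bu)&\le e^{4K\eta}\,\Delta_P(\bS,\bv),\label{e:stab1}\\
\Delta_P(\bS,\bu)&\le e^{2\lambda\eta}\big(\Delta_P(\bS,\bv)+(2m+1)2^{-\lambda}\big).\label{e:stab2}
\end{align}
\end{proposition}

\begin{proof}
Fix $x\in[0,1]$ and call $i\in P$ \emph{good} if $r_i>x$. Mark each good product independently with probability $v_i/(1+v_i)$. Let $Q_k$ be the probability that no product outside $S_1\cup\dots\cup S_{k-1}$ is marked, and let $\pi_k$ be the probability that at least two products of $S_k$ are marked. Split $V_k=g_k+b_k$, where $g_k$ is the valuation of the good products in $S_k$. Exactly one mark in $S_k$ is $g_k$ times as likely as no mark, so $Q_k(1+g_k)=Q_{k+1}(1-\pi_k)$.

Let $F_k$ be the probability that a customer who reaches tier $k$ buys no good product. Then $F_{m+1}=1$ and $(1+V_k)F_k=b_k+F_{k+1}$. Hence
\[
(1+V_k)(F_k-Q_k)=b_k(1-Q_k)+Q_{k+1}\pi_k+(F_{k+1}-Q_{k+1}),
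\]
and therefore
\begin{equation}\label{e:terms}
F_1-Q_1=\sum_{k=1}^m\Big(q_{k-1}\,\frac{b_k}{1+V_k}\,(1-Q_k)+q_kQ_{k+1}\pi_k\Big)+q_m(1-Q_{m+1}).
\end{equation}
The sorting gap is the integral of \eqref{e:terms} over $x$, so it is nonnegative.

Every factor in \eqref{e:terms} lies in $[0,1]$. We bound its change when $\bv$ is replaced by $\bu$. The factor $b_k/(1+V_k)$ is multiplied by at most $e^{2\eta}$. If we keep each $\bu$-mark independently with probability $e^{-\eta}$, the remaining marks are stochastically dominated by the $\bv$-marks. So $1-Q_k$ is multiplied by at most $e^\eta$, and $\pi_k$ by at most $e^{2\eta}$. Each $q_k$ and $Q_k$ is multiplied by at most $e^{K\eta}$. This proves \eqref{e:stab1}.

For $V\ge0$ we also have $1+e^{-\eta}V\ge1+(1-\eta)V\ge(1+V)^{1-\eta}$. Thus $q_k(\bu)\le q_k(\bv)^{1-\eta}$ and $Q_k(\bu)\le Q_k(\bv)^{1-\eta}$. Each of the $2m+1$ terms $\tau$ in \eqref{e:terms} then satisfies
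\[
\tau(\bu)\le e^{3\eta}\tau(\bv)^{1-\eta}\le e^{3\eta}2^{\lambda\eta}\big(\tau(\bv)+2^{-\lambda}\big).
\]
Since $3+\lambda\log2\le2\lambda$, this proves \eqref{e:stab2}.
\end{proof}

Next we show that one move recovers a share of the gap that depends on the number of tiers and pages involved, however many products they hold.

\begin{proposition}\label{p:move}
Let $\bS$ be pruned for $\bv$ and have $m\ge1$ tiers, each of them a page. Let $P$ be a union of $n$ pages, and put $G=G(\bS,\bv)$. Then for every integer $\lambda\ge3$,
\begin{align}
U(P,\bv)-R(\bS,\bv)&\le 6KG,\label{e:move1}\\
U(P,\bv)-R(\bS,\bv)&\le 14\lambda(m+n)G+(\lambda+2)2^{-\lambda}.\label{e:move2}
\end{align}
\end{proposition}

\begin{proof}
We omit $\bv$ from the notation. Put $\psi_0=0$ and $\psi_k(r)=q_{k-1}(r-\theta_k)$ for $1\le k\le m+1$. Let $\phi=\max_k\psi_k$. Let $k(i)$ be the tier of product $i$, with $k(i)=0$ if it is unoffered. Since $\bS$ is pruned, $\psi_{k(i)}(r_i)\ge0$.

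\emph{Step 1: the gain from a move.} Inserting an unoffered page $Z$ just before tier $l$, or at the end if $l=m+1$, gains $\sum_{i\in Z}v_i\psi_l(r_i)/(1+v(Z))$.

Now let $Z\subseteq S_k$. Write $z=v(Z)$, $V^-=V_k-z$ and $w_l=\sum_{i\in Z}v_i\psi_l(r_i)$. By \eqref{e:pert}, deleting $Z$ costs $D=w_k/(1+V^-)$. The deletion turns $\psi_l$ into $\psi_l+D$ for $l\le k$, and into $\psi_l\,(1+V_k)/(1+V^-)$ for $l>k$. So moving $Z$ to just before tier $l$ gains
\[
\frac{w_l-D}{1+z}\quad(l\le k),\qquad\qquad
\frac{1+V_k}{(1+V^-)(1+z)}\Big(w_l-\frac{1+z}{1+V_k}\,w_k\Big)\quad(l>k).
\]
When $w_l\ge w_k$, both expressions are at least $(w_l-w_k)/(1+z)$. Hence, if $Z\subseteq S_k$, or if $Z$ is an unoffered page and $k=0$, then for every $l$,
\begin{equation}\label{e:shift}
\sum_{i\in Z}v_i\big(\psi_l(r_i)-\psi_k(r_i)\big)\le(1+v(Z))\,G.
\end{equation}
The exact gain for $l=k\ge1$ gives
\begin{equation}\label{e:split}
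\frac{V^-}{1+V^-}\sum_{i\in Z}v_i\psi_k(r_i)\le(1+v(Z))\,G.
\end{equation}

\emph{Step 2: an upper bound on $U$.} Let $y_0=0$ and $y_k=q_{k-1}$ for $1\le k\le m+1$. Let $\Phi$ be the piecewise linear function on $[0,1]$ with these breakpoints, with $\Phi(0)=0$ and $\Phi(y_k)=y_k\theta_k$. Then $\psi_k(r)=y_kr-\Phi(y_k)$, so $yr-\Phi(y)\le\phi(r)$ for all $y\in[0,1]$. The function $\Phi$ is nonnegative and vanishes on $[0,q_m]$.

If $V_k>0$, then by \eqref{e:rec} the slope of $\Phi$ on $[q_k,q_{k-1}]$ is $\bar r_k=\sum_{i\in S_k}r_iv_i/V_k$. On that interval $y\Phi'(y)-\Phi(y)$ is the constant $\psi_k(\bar r_k)$. Put $I=\int_0^1\Phi(y)\,dy/y$ and $f(z)=\log(1+z)/z=\int_0^1(1+sz)^{-1}ds$. Since $R(\bS)=\int_0^1\Phi'$,
\[
R(\bS)=I+\sum_{k=1}^m f(V_k)\sum_{i\in S_k}v_i\psi_k(r_i).
\]

Take any $P'\subseteq P$ and show it in sorted order. If $i$ is reached with probability $y$, then it sells with probability equal to the length of $J_i=(y/(1+v_i),y]$. These intervals are disjoint. Integrating $r_i\le(\Phi(y)+\phi(r_i))/y$ over each $J_i$ gives
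\[
U(P')\le I+\sum_{i\in P'}f(v_i)\,v_i\,\phi(r_i).
\]
We subtract the two displays and drop the terms of products outside $P'$, which are nonpositive. The function $f$ takes values in $(0,1]$ and is $1$-Lipschitz. Therefore $U(P')-R(\bS)\le\Sigma_1+\Sigma_2$, where
\[
\Sigma_1=\sum_{i\in P'}v_i\big(\phi(r_i)-\psi_{k(i)}(r_i)\big),\qquad
\Sigma_2=\sum_{i\in P':\,k(i)\ge1}v_i\,\psi_{k(i)}(r_i)\min\{1,V_{k(i)}-v_i\}.
\]
By \eqref{e:shift} and \eqref{e:split} with $Z=\{i\}$, each term of $\Sigma_1$ is at most $2G$ and each term of $\Sigma_2$ is at most $4G$. Taking $P'=P$ proves \eqref{e:move1}.

\emph{Step 3: grouping the products.} Let $P'$ be the shortest initial segment of the sorted list $P$ with $v(P')\ge\lambda$, or all of $P$ if there is none. Then $v(P')\le\lambda+1$. Since $1+v_i\ge2^{v_i}$, we have $U(P)\le U(P')+2^{-\lambda}$.

To bound $\Sigma_1$, fix $k\in\{0,\dots,m\}$. The affine function $\psi_l-\psi_k$ has slope $y_l-y_k$. On $[0,1]$ it is at most $|y_l-y_k|$, because $\Phi'\in[0,1]$. Divide those functions with $|y_l-y_k|>2^{-\lambda}$ into $2\lambda$ classes, by the sign of the slope and the dyadic range of its absolute value. From each nonempty class choose as representative a function that is positive on the largest half-line. Wherever a function is positive, it is at most twice its representative.

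So each $i\in P'$ with $k(i)=k$ has either $\phi(r_i)-\psi_k(r_i)\le2^{-\lambda}$, or $\phi(r_i)-\psi_k(r_i)\le2(\psi_l(r_i)-\psi_k(r_i))$ for some representative. Group the products of the second kind by representative and by tier, using one of the $n$ pages in place of the tier for unoffered products. There are at most $2\lambda(m+n)$ groups. Applying \eqref{e:shift} to each gives
\[
\Sigma_1\le(\lambda+1)2^{-\lambda}+2G\big(2\lambda(m+n)+\lambda+1\big).
\]

To bound $\Sigma_2$, rank each tier by decreasing valuation and cut it into three parts: rank one, the even ranks, and the remaining odd ranks. Each of the last two parts holds at most half of $V_k$. Let $Z$ be the intersection of a part with $P'$. Then $V^-\ge(V_k-v_i)/2$ for all $i\in Z$, so $V^-/(1+V^-)\ge\min\{1,V_k-v_i\}/3$. Applying \eqref{e:split} to these $3m$ sets gives $\Sigma_2\le3G(3m+\lambda+1)$.

The total coefficient of $G$ is $4\lambda(m+n)+9m+5\lambda+5\le14\lambda(m+n)$, which proves \eqref{e:move2}.
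\end{proof}

Given an estimate $\bu$, the seller can use her spare tiers greedily. Let $\bS^{(0)}$ be a pruned maximizer of $R(\cdot,\bu)$ over $\cF$. Obtain $\bS^{(s+1)}$ from $\bS^{(s)}$ by making the best move under $\bu$ and pruning. Then $\bS^{(s)}$ uses at most $s$ spare tiers. We write $\bar R$, $\bar\Delta_P$ and $\bar\omega_i$ for the averages of $R$, $\Delta_P$ and $\omega_i$ over the two offerings $\bS^{(0)}$ and $\bS^{(j)}$.

\begin{theorem}[Spare tiers replace accuracy]\label{t:offline}
Let $1\le j\le W$, let $\lambda\ge3$ be an integer, and put $\eta=j/(1400\lambda^2W)$. If $\bS^{(0)}$ and $\bS^{(j)}$ are built from $\bu$, then for every $\bv\le\bu$,
\[
\OPT(\bv)-\bar R(\bv)\le2\sum_i\bar\omega_i(\bv)\,(u_i-e^\eta v_i)^++9\lambda W2^{-\lambda}.
\]
\end{theorem}

\begin{proof}
Let $\bS^*\in\cF$ be optimal for $\bv$. Let $P$ consist of the products of $\bS^*$, $\bS^{(0)}$ and $\bS^{(j)}$. It is a union of $4W$ pages, and each $\bS^{(s)}$ has at most $2W$ tiers. Put $\epsilon_0=(\lambda+2)2^{-\lambda}$ and $\delta_s=U(P,\bu)-\epsilon_0-R(\bS^{(s)},\bu)$. By \eqref{e:move2}, $\delta_{s+1}\le(1-\frac1{84\lambda W})\delta_s$. Consequently
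\begin{equation}\label{e:mix}
\bar R(\bu)\ge(1-\kappa)\OPT(\bu)+\kappa\,U(P,\bu)-\epsilon_0,
\end{equation}
where $\kappa=\frac12\big(1-(1-\frac1{84\lambda W})^j\big)\ge j/(336\lambda W)\ge4\lambda\eta$.

Let $v_i'=\min\{u_i,e^\eta v_i\}$ and $\cE=\sum_i\bar\omega_i(\bv)(u_i-v_i')$. Since $\bv\le\bv'\le\bu$ and exposures decrease with the valuations, \eqref{e:pert} gives $\bar R(\bv')\ge\bar R(\bu)-\cE$. By monotonicity, $\OPT(\bu)\ge R(\bS^*,\bv')$ and $U(P,\bu)\ge U(P,\bv')$. So \eqref{e:mix} implies
\[
\bar\Delta_P(\bv')\le(1-\kappa)\Delta_P(\bS^*,\bv')+\epsilon_0+\cE.
\]
Apply \eqref{e:stab2} on both sides, with $\epsilon_1=(4W+1)2^{-\lambda}$. As $e^{4\lambda\eta}(1-\kappa)\le1$ and $e^{2\lambda\eta}\le2$, we obtain
\[
\bar\Delta_P(\bv)\le\Delta_P(\bS^*,\bv)+\epsilon_1+2(\epsilon_0+\epsilon_1+\cE).
\]
The term $U(P,\bv)$ cancels, and $2\epsilon_0+3\epsilon_1\le9\lambda W2^{-\lambda}$.
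\end{proof}

The best move need not be found exactly. The proof of Proposition~\ref{p:move} uses $G$ only to bound ratios $\sum_{i\in Z}v_ic_i/(1+v(Z))$ with known coefficients $c_i$, and each positive ratio is a lower bound on the gain of the corresponding move. It is enough to maximize these ratios, which takes $O(W^2)$ one-tier MNL problems per move. The only multi-tier problem to be solved is the informed seller's own.

\section{Learning product valuations}

\subsection{Online setup}

Before customer $t$ arrives, the seller is told the current family $\cF_t$ and the profits of its products. The sequence $\cF_1,\cF_2,\dots$ is arbitrary and fixed in advance, so products may be launched, withdrawn and relaunched. Product $i$ is \emph{available} when $\{i\}$ is a page of $\cF_t$. The seller knows an upper bound $K$ on the total number of products. She shows an offering $\bS^t$ with at most $j$ spare tiers and observes the customer's choice. With $\OPT_t$ the optimum over $\cF_t$, her regret is
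\[
Reg(T;\bv)=\sum_{t=1}^T\Big(\OPT_t(\bv)-E\big[R(\bS^t,\bv)\big]\Big).
\]
For $j=0$ this is the usual regret. From now on, $\lambda=\lceil3\log_2(2KWT)\rceil$.

\subsection{Estimator of product valuations}

Product $i$ has a \emph{duel} when a customer reaches its tier and either buys $i$ or passes the tier. It \emph{wins} if she buys it. Given the past and the offering, a duel occurs with probability $(1+v_i)\omega_i\ge\omega_i$, and it is then won with probability $p_i=v_i/(1+v_i)\le1/2$. So the successive duels of a fixed product are i.i.d. We extend them to an infinite sequence for the analysis.

Let $n_i$ be the number of past duels of $i$, and let $\hat p_i$ be the fraction won. Set $u_i=1$ if $n_i=0$, and otherwise
\begin{equation}\label{e:ucb}
u_i=\frac{\bar p_i}{1-\bar p_i},\qquad
\bar p_i=\min\Big\{\frac12,\ \big(\sqrt{\hat p_i}+\sqrt{\lambda/n_i}\big)^2\Big\}.
\end{equation}

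\begin{lemma}\label{l:ucb}
With probability at least $1-1/T$, for all products, all periods up to $T$ and all $\beta\in(0,1]$,
\[
v_i\le u_i\le(1+\beta)v_i+\frac{160\lambda}{\beta(n_i+1)}.
\]
\end{lemma}

\begin{proof}
The Bernoulli relative entropy satisfies $\mathrm{KL}(p'\|p)\ge(\sqrt{p'}-\sqrt p)^2$. By Chernoff's bound and a union bound, $|\sqrt{\hat p_i}-\sqrt{p_i}|\le\sqrt{\lambda/n_i}$ holds throughout, except with probability $2KTe^{-\lambda}\le1/T$. Then
\[
p_i\le\bar p_i\le\big(\sqrt{p_i}+2\sqrt{\lambda/n_i}\big)^2\le(1+\beta/4)p_i+20\lambda/(\beta n_i).
\]
The map $p\mapsto p/(1-p)$ is increasing and $4$-Lipschitz on $[0,1/2]$, and the claim follows.
\end{proof}

\subsection{Learning algorithm with spare tiers}

\noindent\textbf{Algorithm 1.} In period $t$:
\begin{enumerate}
\item Compute $\bu$ by \eqref{e:ucb}, and build $\bS^{(0)}$ and $\bS^{(j)}$ from $\bu$ and $\cF_t$.
\item Toss a fair coin. On heads, show $\bS^{(j)}$. On tails, show $\bS^{(0)}$, followed, if $j\ge1$, by any page of products that $\bS^{(0)}$ leaves out.
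\end{enumerate}
The page added on tails is free for the seller to choose. Following \citet{cs19}, she can fill it with products that have yet to meet the minimum learning criterion. It comes after all other tiers, so it lowers neither the profit nor any exposure.

\section{Regret analysis}

\subsection{The minimax regret}

We read $KW/j$ as $+\infty$ when $j=0$.

\begin{theorem}[Performance bound for Algorithm 1]\label{t:upper}
For all valuations, all sequences $(\cF_t)$ and every use of the free page,
\[
Reg(T;\bv)\le C\min\big\{\lambda\sqrt{KT},\ \lambda^4KW/j\big\}.
\]
\end{theorem}

\begin{proof}
Given the past, period $t$ earns at least $\bar R(\bv)$ in expectation, and product $i$ has a duel with probability at least $\bar\omega_i(\bv)$. Each duel raises $n_i$ by one, so
\begin{equation}\label{e:count}
E\sum_{t\le T}\sum_i\frac{\bar\omega_i(\bv)}{n_i+1}\le K(1+\log T)\le K\lambda.
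\end{equation}
The failure event of Lemma~\ref{l:ucb} adds at most $1$ to the regret.

For $j\ge1$, combine Theorem~\ref{t:offline} with Lemma~\ref{l:ucb} at $\beta=\eta$. By \eqref{e:count},
\[
Reg(T;\bv)\le320K\lambda^2/\eta+9\lambda WT2^{-\lambda}+1\le C\lambda^4KW/j.
\]

For every $j\ge0$, the event of Lemma~\ref{l:ucb} gives $\bar R(\bu)\ge\OPT_t(\bu)\ge\OPT_t(\bv)$. By \eqref{e:pert}, the regret of a period is then at most $\sum_i\bar\omega_i(\bv)(u_i-v_i)$. Since $\sum_i\bar\omega_i(\bv)v_i\le1$, we get $Reg(T;\bv)\le\beta T+160K\lambda^2/\beta+1$. Take $\beta=\lambda\sqrt{K/T}$. If this exceeds $1$, the bound $Reg(T;\bv)\le T$ suffices.
\end{proof}

Both terms are necessary, for every capacity and even without launches. The averaging argument below is adapted from \citet{cw18}.

\begin{theorem}[Lower bound]\label{t:lower}
Let each $\cF_t$ consist of all $W$-tier offerings with at most $c\ge1$ products per tier, and let all profits be $1$. If $T\ge K\ge33Wc$, then for every policy with $j\le W$ spare tiers there is a $\bv$ with
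\[
Reg(T;\bv)\ge2^{-16}\min\big\{\sqrt{KT},\ KW/j\big\}.
\]
\end{theorem}

\begin{proof}
Put $n=Wc$, $\alpha=j/W$,
\[
\epsilon=\min\big\{1,\max\{6\alpha,\sqrt{K/T}\}\big\},\qquad a=\frac{K}{512\,\epsilon^2nT}.
\]
Then $an\le1/512$. Draw a uniformly random set $H$ of $n$ products. Its members have valuation $a$, and all other products have valuation $a'=(1-\epsilon)a$. Let $N_i$ count the periods in which $i$ is offered.

Fix a set $H'$ of size $n-1$ and a product $i\notin H'$. We compare the instances defined by $H'$ and $H'\cup\{i\}$. A tier that contains $i$ and has total valuation $V$ under $H'$ contributes relative entropy at most
\[
\log\Big(1+\frac{a-a'}{1+V}\Big)+\frac{a'}{1+V}\log\frac{a'}a\le\frac{(a-a')^2}a=a\epsilon^2,
\]
where $0\log0=0$. Other tiers contribute nothing. The chain rule and Pinsker's inequality give
\[
E_{H'\cup\{i\}}N_i\le E_{H'}N_i+T\sqrt{a\epsilon^2E_{H'}N_i/2}.
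\]
At most $2n$ products are offered at a time, so $E_{H'}N_i$ averages at most $2nT/(K-n)$ over $i\notin H'$. By concavity, the right side averages at most $T/16+T/16$. Averaging also over $H'$, we find that the policy offers at most $n/8$ members of $H$ per period on average.

Let $\bar V$ be the total valuation offered, averaged over time and all randomness. Then $\bar V\le an\big((1+\alpha)(1-\epsilon)+\epsilon/8\big)$. Since $\alpha\le1$, $(1+\alpha)^2\le1+3\alpha$ and $3\alpha(1-\epsilon)\le\epsilon/2$, we get
\[
(1+\alpha)\bar V\le an(1-\epsilon/4).
\]

Let $f_m(V)=1-(1+V/m)^{-m}$. The informed seller earns $f_W(an)$ per period. By the AM--GM and Jensen inequalities, the policy earns at most $f_{W+j}(\bar V)$ on average. For $V\le W$ we have $f_{W+j}(V)\le f_W((1+\alpha)V)$, as one sees by comparing the derivatives of $(W+j)\log(1+V/(W+j))$ and $W\log(1+(1+\alpha)V/W)$. Also $f_W'\ge1/4$ on $[0,1]$. The regret, averaged over $H$, is therefore at least $Tan\epsilon/16=K/(2^{13}\epsilon)$.
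\end{proof}

\subsection{Bounded regret with the minimum learning criterion}

At the price of a larger dependence on $K$, the logarithms in $T$ can be removed as well.

\begin{theorem}\label{t:bounded}
There is a policy with one spare tier, which does not know $T$, such that for all $T$, $\bv$ and $(\cF_t)$,
\[
Reg(T;\bv)\le C(K+1)^{W+4}.
\]
In every period, each available product has a duel with conditional probability at least $\rho=(K+1)^{-W}/(2K)$.
\end{theorem}

A product that stays available thus gathers samples at a linear rate. It eventually meets the minimum learning criterion for every accuracy, whatever its profit.

\begin{proof}
Run Algorithm 1 with $j=1$ and two changes. Use $\bar p_i=\min\{1/2,\hat p_i\}$ in \eqref{e:ucb}. Let the free page hold one product, drawn uniformly from the available products outside $\bS^{(0)}$, if there are any. A customer passes all of $\bS^{(0)}$ with probability at least $(K+1)^{-W}$, which gives the claim about $\rho$.

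Fix a period, and take $\bS^*$ and $P$ as in the proof of Theorem~\ref{t:offline}. Put $\kappa=1/(12K)$ and $\eta=1/(96K^2)$. By \eqref{e:move1} and the optimality of $\bS^{(0)}$,
\[
\bar R(\bu)\ge(1-\kappa)R(\bS^*,\bu)+\kappa\,U(P,\bu).
\]
Let $v_i'$ be the point of $[e^{-\eta}v_i,e^\eta v_i]$ nearest to $u_i$, and let $\cE=\sum_{i\in P}|u_i-v_i'|$. By \eqref{e:pert}, replacing $\bu$ by $\bv'$ changes each side by at most $\cE$. Hence $\bar\Delta_P(\bv')\le(1-\kappa)\Delta_P(\bS^*,\bv')+2\cE$. Apply \eqref{e:stab1} on both sides. Since $e^{8K\eta}(1-\kappa)\le1$, the regret of the period is at most $3\cE$.

The error $|u_i-v_i'|$ depends only on the duels of $i$. Call it $\epsilon_{i,n}$ after $n$ duels. All products in $P$ are available, so
\[
Reg(T;\bv)\le\frac3\rho\sum_i\sum_{n\ge0}E\,\epsilon_{i,n}.
\]
Let $\alpha=\eta/8$. We have $\epsilon_{i,0}\le1$, and $\epsilon_{i,n}\le4(|\hat p_i-p_i|-\alpha p_i)^+$ for $n\ge1$. The latter is zero if $p_i=0$. Otherwise put $n_0=1/(\alpha^2p_i)$.

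For $1\le n\le n_0$, use $E|\hat p_i-p_i|\le\sqrt{p_i/n}$. These terms sum to at most $8/\alpha$. For $n>n_0$, use $(|x|-b)^+\le x^4/b^3$ and $E(\hat p_i-p_i)^4\le3p_i^2/n^2+p_i/n^3\le4p_i^2/n^2$. These terms sum to at most $32/\alpha$. So $Reg(T;\bv)\le3K(1+40/\alpha)/\rho\le C(K+1)^{W+4}$.
\end{proof}

\subsection{Learning with changing valuations}

Let customer $t$ have her own valuation vector $\bv^t$, fixed in advance. The informed seller now knows each customer's vector and earns $\OPT_t(\bv^t)$.

\begin{corollary}\label{c:drift}
Let $j\ge1$ and $\eta=j/(1400\lambda^2W)$. If $v_i^t\le e^{\eta/3}v_i^{t'}$ for all $i,t,t'$, then regret $C\lambda^4KW/j$ is attainable, however the valuations fluctuate within this range. If instead each valuation changes by a factor of at most $e^\sigma$ per period, with $\sigma>0$ known, then regret $C\lambda^4(KW/j)(1+3\sigma T/\eta)$ is attainable.
\end{corollary}

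\begin{proof}
Let $v_i^-$ and $v_i^+$ be the extreme values of $v_i^t$. Generate the duels of $i$ from i.i.d.\ uniform variables. Then $\hat p_i$ lies between the empirical means that correspond to $v_i^-$ and $v_i^+$. The proof of Lemma~\ref{l:ucb} gives $v_i^-\le u_i\le e^{\eta/3}v_i^++480\lambda/(\eta(n_i+1))$.

Run Algorithm 1 with $u_i'=\min\{1,e^{\eta/3}u_i\}$. Then $v_i^t\le u_i'\le e^\eta v_i^t+960\lambda/(\eta(n_i+1))$, and the proof of Theorem~\ref{t:upper} applies with $\bv^t$ in period $t$. For the second claim, restart every $1+\lfloor\eta/(3\sigma)\rfloor$ periods.
\end{proof}

\section{Learning with very many new products}

Theorem~\ref{t:lower} shows that under a capacity constraint each product has a cost. We now drop the constraint and take $W=j=1$. So $\cF_t$ consists of all subsets of a catalog $X_t$, where $X_1\subseteq X_2\subseteq\cdots$ is fixed in advance. A one-tier learner has regret $\Omega(\sqrt T)$ here, even without launches \citep{cwz21}.

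\begin{theorem}\label{t:free}
With two unconstrained tiers, Algorithm 2 below has regret $Reg(T;\bv)\le C\log^6(2KT)$ against the best single tier, for every launch schedule.
\end{theorem}

The proof needs only that the first tier follows the MNL model, and that $i\in S_2$ sells with probability at least
\begin{equation}\label{e:weak}
\frac{v_i}{(1+v(S_1))\,(1+v(S_1)+v(S_2))}.
\end{equation}
This is the exact probability when the customer keeps the same outside option across tiers, as in \citet{gao21} with full patience. So the theorem holds even when splitting a set into two tiers creates no additional sales.

\subsection{Learning algorithm}

When $K$ exceeds $T$, most products never sell, so we estimate only totals. The algorithm runs in epochs $l=1,2,\dots$. Each epoch uses the catalog of its first period, ranked by decreasing profit with ties broken by index. Let $V_l(x)$ be the total valuation of the products in this catalog with profit above $x$, and let $h_l(x)=\log(1+V_l(x))$. Put $\gamma=1/(27\lambda)$ and $H_n=\sum_{k=1}^n1/k$, with $H_0=0$.

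\medskip
\noindent\textbf{Algorithm 2.} In epoch $l$:
\begin{enumerate}
\item \emph{Estimate.} For $x\in[0,1]$, let $\underline h_l(x)$ be the maximum of $0$ and
\[
\frac{\sum_{l'\in J}Y_{l'}(x)-25\lambda/\gamma}{(1+\gamma)|J|}
\]
over all nonempty intervals $J$ of earlier epochs. Put $L_l=e^{\underline h_l}-1$. Let $a_l\le z_l$ be the unique solutions of $a_l=\int_{a_l}^1L_l$ and $z_l=2\int_{z_l}^1L_l$. The \emph{pool} is the set of products with $r_i>a_l$. Throughout the epoch, the second tier holds the part of the pool that is not in the first.
\item \emph{Climb.} Start with the whole pool in the first tier. After each first-tier sale, let the first tier be the product sold and all products ranked before it. Stop when a customer passes the first tier. Let $D_l$ be the number of customers served and $\nu_i$ the number of first-tier sales of $i$. Record $Y_l(x)=\sum_{i:\,r_i>x}H_{\nu_i}$.
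\item \emph{Hedge.} Show the next $D_l$ customers the first tier $\{i:r_i>z_l\}$.
\end{enumerate}
The climb is a discrete version of the nested-set method of \citet{hs14} for estimating normalizing constants.

\subsection{Regret analysis}

For the analysis we run $T$ full epochs, with no launches after period $T$.

\begin{lemma}\label{l:climb}
Given the past, $Y_l(x)$ has mean $\mu_l(x)=h_l(\max\{x,a_l\})$. With probability at least $1-1/T$, we have $D_l\le13\lambda$ for all $l\le T$, and for all $x$ and all intervals $J\subseteq\{1,\dots,T\}$,
\[
\Big|\sum_{l\in J}\big(Y_l(x)-\mu_l(x)\big)\Big|\le\gamma\sum_{l\in J}\mu_l(x)+25\lambda/\gamma.
\]
\end{lemma}

\begin{proof}
Number the pool by rank and put $\zeta_i=v_i/(1+v_1+\dots+v_i)\le1/2$. When the first tier is $\{1,\dots,i\}$, the customer buys $i$ with probability $\zeta_i$. Given that she does not, her first-tier choice is distributed as if that tier were $\{1,\dots,i-1\}$. By induction, the $\nu_i$ are independent and $\Pr(\nu_i\ge k)=\zeta_i^k$. So $EH_{\nu_i}=\sum_k\zeta_i^k/k=-\log(1-\zeta_i)$, and these means telescope to $\mu_l(x)$.

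Let $B$ be either $H_{\nu_i}$ or $\nu_i$. Then $EB\ge\zeta_i$, and
\[
E[B^2e^{B/4}]\le2\zeta_i\sum_{k\ge1}k^2(e^{1/4}/2)^k\le50\zeta_i.
\]
Hence $\log Ee^{sB}\le(s+25s^2)EB$ for $|s|\le1/4$. Take $s=\pm\gamma/25$, condition successively on the epochs in $J$, and use Markov's inequality. The displayed bound fails with probability at most $2e^{-\lambda}$ for each $x$ and $J$. There are at most $T^2$ intervals and $K$ nonempty sets $\{i:r_i>x\}$.

Finally, $D_l=1+\sum_i\nu_i$ and $E\sum_i\nu_i\le2\sum_i\zeta_i\le2\log(1+K)\le\lambda$. Taking $s=1/4$ gives $\Pr(\sum_i\nu_i>12\lambda)\le e^{-\lambda}$. The total failure probability is at most $3KT^2e^{-\lambda}\le1/T$.
\end{proof}

We work on this event from now on. The next lemma is where the number of launches drops out. For each fixed $x$, the function $h_l(x)$ can grow by a noticeable factor only a few times.

\begin{lemma}\label{l:track}
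We have $L_l\le V_l$. There are functions $\xi_l\ge0$ with $\sum_{l\le T}\int_0^1\xi_l\le C\lambda^5$ such that
\begin{equation}\label{e:track}
V_l(x)-L_l(x)\le V_l(x)/9+(1+V_l(x))\,\xi_l(x)\qquad\text{for all }x\ge a_l.
\end{equation}
\end{lemma}

\begin{proof}
For $l'\le l$ we have $\mu_{l'}\le h_{l'}\le h_l$. So Lemma~\ref{l:climb} gives $\underline h_l\le h_l$, that is, $L_l\le V_l$. Set $\xi_l(x)=0$ for $x<a_l$, and otherwise
\[
\xi_l(x)=\min\big\{1,\ \big((1-3\gamma)h_l(x)-\underline h_l(x)\big)^+\big\}.
\]
For $x\ge a_l$ we have $(V_l-L_l)/(1+V_l)=1-e^{\underline h_l-h_l}\le3\gamma h_l+\xi_l$. Also $h_l\le(1+h_l)(1-e^{-h_l})\le\lambda V_l/(1+V_l)$. Since $3\gamma\lambda=1/9$, this proves \eqref{e:track}.

Fix $x$. Epochs with $h_l(x)\le1/T$ contribute at most $1$ to $\sum_l\xi_l(x)$. As $h_l(x)\le\lambda$ is nondecreasing in $l$, the other epochs form $O(\lambda/\gamma)$ consecutive blocks, in each of which $h_l(x)$ varies by a factor of at most $e^\gamma$.

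Suppose $x\ge a_l$ and epoch $l$ has $n\ge1$ predecessors in its block. The functions $\underline h_l$, and hence the thresholds $a_l$, are nondecreasing in $l$. So each predecessor $l'$ has $\mu_{l'}(x)=h_{l'}(x)\ge(1-\gamma)h_l(x)$. Taking these $n$ epochs as $J$ gives $\underline h_l(x)\ge(1-3\gamma)h_l(x)-50\lambda/(\gamma n)$. Thus $\xi_l(x)\le50\lambda/(\gamma n)$, and each block contributes $O(\lambda^2/\gamma)$. Therefore $\sum_l\xi_l(x)\le C\lambda^3/\gamma^2$, and we integrate over $x$.
\end{proof}

Let $\theta_l^*$ be the best one-tier profit for the catalog of epoch $l$. A set $S$ earns at least $\theta$ exactly when $\sum_{i\in S}v_i(r_i-\theta)\ge\theta$. This gives the familiar equation $\theta_l^*=\sum_iv_i(r_i-\theta_l^*)^+=\int_{\theta_l^*}^1V_l$, where the sum runs over that catalog.

\begin{lemma}\label{l:epoch}
The sum of $\theta_l^*-R(\bS^t,\bv)$ over the periods of epoch $l$ is at most $5D_l\int_0^1\xi_l$.
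\end{lemma}

\begin{proof}
Drop the index $l$ and write $\theta=\theta_l^*$. Since $L\le V$, we have $a\le\theta$. Put
\[
d=\theta-a,\qquad s=\frac\theta{1+V(\theta)},\qquad
\beta=\frac{V(a)-V(\theta)}{1+V(a)},\qquad \Xi=\int_0^1\xi.
\]

\emph{Error in the threshold.} The equations for $a$ and $\theta$ give $\int_a^\theta(1+L)=\int_\theta^1(V-L)$. On $[a,\theta]$, inequality \eqref{e:track} gives $1+L\ge(8/9-\xi)(1+V(\theta))$, which is trivial where $\xi>8/9$. On $[\theta,1]$ it gives
\begin{equation}\label{e:upper}
\int_\theta^1(V-L)\le\theta/9+(1+V(\theta))\int_\theta^1\xi.
\end{equation}
Together these imply $d\le(s+9\Xi)/8$.

\emph{Loss from the pool.} Let $R_0$ be the profit from showing the pool as a single tier. Then $(1+V(a))(\theta-R_0)=\sum_{i:\,a<r_i\le\theta}v_i(\theta-r_i)$. So $\theta-R_0\le\beta d\le d$.

\emph{Gain from splitting.} Let $(S_1,S_2)$ partition the pool, with profits at least $y$ in $S_1$ and at most $y$ in $S_2$. Put $A_k=\sum_{i\in S_k}r_iv_i$. By \eqref{e:weak},
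\begin{equation}\label{e:gain}
R((S_1,S_2),\bv)-R_0\ge\frac{A_1v(S_2)-A_2v(S_1)}{(1+v(S_1))(1+V(a))}
\ge\frac{v(S_2)}{1+V(a)}\cdot\frac{\sum_{i\in S_1}v_i(r_i-y)}{1+v(S_1)}\ge0.
\end{equation}
Every offering in the epoch has this form, so each period loses at most $\beta d$.

If $9\Xi>s$, then $d\le9\Xi/4$, and the $2D$ periods lose at most $5D\Xi$ in total.

If $9\Xi\le s$, then $d\le s/4$. By \eqref{e:upper}, $\int_\theta^1L\ge7\theta/9$, so $z\ge\theta$. In a hedging period we therefore have $v(S_1)\le V(\theta)$ and $v(S_2)\ge V(a)-V(\theta)$. Moreover,
\[
\sum_{i\in S_1}v_i(r_i-z)=\int_z^1V\ge\int_z^1L=z/2\ge\theta/2.
\]
By \eqref{e:gain} with $y=z$, each hedging period earns at least $R_0+\beta s/2\ge R_0+2\beta d$. The total loss of the epoch is at most $2D\beta d-2D\beta d=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:free}]
The failure event of Lemma~\ref{l:climb} adds at most $1$ to the regret. Outside it, every epoch lasts at most $26\lambda$ periods. So the epoch cut off by the horizon costs at most $26\lambda$. During a completed epoch $l$ we have $\OPT_t\le\theta_{l+1}^*$, so launches within epochs cost at most $26\lambda\sum_l(\theta_{l+1}^*-\theta_l^*)\le26\lambda$. By Lemmas~\ref{l:track} and~\ref{l:epoch}, the remaining regret is at most $65\lambda\sum_l\int_0^1\xi_l\le C\lambda^6$.
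\end{proof}

\section{Conclusion}

In the SMNL model, tiers can be exchanged for information. A seller who starts with no knowledge and has one spare tier stays within a bounded total loss of a seller who knows every valuation, and she can sample every new product along the way. With $j\ge1$ spare tiers and a long horizon, the worst-case cost is $\tilde\Theta(W/j)$ per product. When two unconstrained tiers compete with one, the cost of all launches together is polylogarithmic.

Several questions remain. We do not know whether Theorem~\ref{t:free} extends to $W+1$ tiers against $W$ for $W\ge2$. We also do not know whether the bound of Theorem~\ref{t:bounded} can be lowered to $O(KW)$ when products are launched but never withdrawn. Finally, if customers may leave between tiers, an inserted page costs traffic, and it would be useful to know how much abandonment the exchange can tolerate.

\end{document}
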